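# Staleness as Extra Damping: A Short Proof of the Discounted Regret Bound for Shampoo

Claude

*Autonomous unpublished manuscript*

## Abstract

Shampoo is usually run with *stale* preconditioners, whose inverse roots are recomputed only every few steps. Nam and Ahn (2026) bounded the discounted regret of this method for the root powers $p=2$ and $p=4$, using matrix perturbation bounds and a comparison with auxiliary full-matrix preconditioners. We give a short, self-contained proof from two observations. A stale preconditioner with extra damping dominates the fresh one, and each preconditioned gradient is paid for by the discounted increment of a concave trace potential. One telescoping sum then treats both powers. The resulting bound implies the original ones with their stated constants, and improves their dependence on the dimensions, the rank and the damping.

## 1 Introduction

Shampoo (Gupta et al., 2018) multiplies a matrix gradient on both sides by inverse roots of second-moment statistics. These roots are expensive, so implementations reuse them for $\mathbf f$ steps. The main theorem of Nam and Ahn (2026, Theorems 5.4 and G.1) quantifies the resulting loss in discounted regret, and motivates their adaptive damping method FOAM.

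Their proof has several layers. A Lipschitz bound for matrix powers controls the gap between stale and fresh preconditioners. The fresh preconditioner is then compared with an auxiliary $mn\times mn$ full-matrix preconditioner, through a rank inequality and the matrix geometric mean. Finally, the auxiliary sequence is analyzed by a follow-the-leader/be-the-leader argument, with a different matrix optimization problem for each $p$.

We show that all three layers can be removed. The only matrix inequalities we use are that square roots and Kronecker products preserve the Loewner order and that inversion reverses it. Everything else is a scalar inequality.

**Contributions.**

- We bound staleness by an increase in damping (Lemma 5.3). Damping does not change eigenvectors, so no perturbation theory is needed.
- We bound the gradient term directly by a potential of the two Kronecker factors (Lemma 5.4).
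- We deduce both regret bounds from one stronger inequality (Theorem 5.5), with the explicit universal constant $K=2$. The only parameters we exclude are $T=1$ together with failure probability $\delta>1/2$. There the original statement itself fails as $\delta\to1$ (Appendix A).

## 2 Related Work

**Shampoo family.** The comparison with a full-matrix preconditioner goes back to Gupta et al. (2018). Xie et al. (2025) obtain a better regret bound for one-sided Shampoo. Closest to our treatment of the gradient term, Jiang et al. (2026, Appendix C) use Cauchy–Schwarz to split the two-sided term into one-sided terms, which removes the rank factor. They treat $p=4$ without discounting or staleness. Lemma 5.4 starts from the same splitting, in AM–GM form.

**Potential arguments.** Telescoping a concave trace function is classical: see Hazan et al. (2007) for the log-determinant and Duchi et al. (2011) for the trace of the square root. Carpentier et al. (2020) treat general powers, and Jacobsen and Cutkosky (2024) give a discounted log-determinant lemma. Lemma 5.4 adapts this idea to moving averages. Its concavity step is the usual proof of Klein's trace inequality.

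**Stale preconditioners.** Comparing stale and fresh matrices up to a multiplicative factor is familiar from rarely switching linear bandits (Abbasi-Yadkori et al., 2011). Feinberg et al. (2023) study skipped preconditioner updates for AdaGrad. Li et al. (2026) and Sarkar et al. (2026) analyze Shampoo with moving averages, but recompute the roots at every step. We know of no proof of the theorem considered here other than that of Nam and Ahn (2026). We share with it the standard one-step identity for preconditioned descent, the unrolling of the moving average, and the union bound on gradient norms.

## 3 Preliminary

**Notations.** We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\preceq$ for the Loewner order. Scalar functions act on symmetric matrices through their eigenvalues. The map $\operatorname{vec}$ stacks rows, so $\operatorname{vec}(AXB)=(A\otimes B^\top)\operatorname{vec}(X)$. Throughout, $\eta,\epsilon>0$, $\beta\in(0,1)$, $\mathbf f\in\mathbb N$, and
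$$p\in\{2,4\},\qquad q:=2/p\le 1.$$

**Shampoo.** At step $t$, the iterate $W_t\in\mathbb R^{m\times n}$ has gradient $G_t=\nabla f_t(W_t)$, and $g_t:=\operatorname{vec}(G_t)$. Starting from $L_0=0$ and $R_0=0$, the algorithm maintains
$$L_t=\beta L_{t-1}+(1-\beta)G_tG_t^\top,\qquad R_t=\beta R_{t-1}+(1-\beta)G_t^\top G_t .$$
The fresh preconditioner is
$$H_t:=(L_t+\epsilon I)^{1/p}\otimes(R_t+\epsilon I)^{1/p}.$$

**Stale update.** Step $t$ uses the statistics of time $s_t$:
$$\operatorname{vec}(W_{t+1})=\operatorname{vec}(W_t)-\eta\hat H_t^{-1}g_t,\qquad \hat H_t:=H_{s_t}.$$
We allow any schedule, possibly data-dependent, such that
$$s_0=0,\qquad s_t\in\{s_{t-1},\,t-1,\,t\},\qquad t-s_t\le\mathbf f. \tag{1}$$
This covers the three indexing conventions in Nam and Ahn (2026). Their Appendix G uses $s_t=1+\mathbf f\lfloor (t-1)/\mathbf f\rfloor$, their Algorithms 1–2 delay that schedule by one step, and their Section 4 uses $s_t=\mathbf f\lfloor t/\mathbf f\rfloor$.

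## 4 Theoretical Objectives: Regret and Potential

**Discounted regret.** For a comparator $W^\star\in\mathbb R^{m\times n}$, define
$$\mathrm{DReg}_T:=\sum_{t=1}^T\beta^{T-t}\bigl(f_t(W_t)-f_t(W^\star)\bigr),\qquad D:=\max_{1\le t\le T}\|W_t-W^\star\|_F .$$

**Trace potential.** We bound the regret in terms of
$$\Phi_t:=\tfrac12\operatorname{Tr}\phi(L_t)+\tfrac12\operatorname{Tr}\phi(R_t),\qquad \phi(x):=\int_0^x(\epsilon+y)^{-q}\,dy .$$
The function $\phi$ is increasing and concave on $[0,\infty)$, with $\phi(0)=0$. It equals $\log(1+x/\epsilon)$ for $p=2$, and $2(\sqrt{x+\epsilon}-\sqrt\epsilon)$ for $p=4$.

## 5 Staleness Error as Extra Damping

Our assumptions are those of Nam and Ahn (2026). Let $\mathcal F_t:=\sigma(W_1,G_1,\dots,G_t)$.

**Assumption 5.1.** There are $R,\sigma>0$ such that, for $1\le t\le T$ and $u\ge0$,
$$\|\mathbb E[G_t\mid\mathcal F_{t-1}]\|_2\le R,\qquad \mathbb P\bigl(\|G_t-\mathbb E[G_t\mid\mathcal F_{t-1}]\|_2\ge u\mid\mathcal F_{t-1}\bigr)\le 2e^{-u^2/(2\sigma^2)} .$$

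**Assumption 5.2.** Every $f_t$ is convex, and $\operatorname{rank}(G_t)\le r\le\min(m,n)$.

Fix $\delta\in(0,1)$, and let $\rho:=R+2\sigma\sqrt{\log(T/\delta)}$. This is their $R_{\mathrm{SG}}$ with $K=2$. Put
$$M:=\rho^2+\epsilon,\qquad \theta_k:=\frac{(1-\beta^k)\rho^2}{\epsilon},\qquad \kappa:=\frac{q(\epsilon M)^{1/p}\rho^2}{\epsilon}.$$

### 5.1 Preconditioner Staleness Error

**Lemma 5.3 (Stale–Fresh Comparison).** Suppose that $\|G_t\|_2\le\rho$ for all $t\le T$. Then, for $0\le s\le t\le T$, we have $L_t\preceq\rho^2I$, $R_t\preceq\rho^2I$, $H_t\preceq M^qI$, and
$$H_t\preceq(1+q\theta_{t-s})\,H_s, \tag{2}$$
$$H_t\preceq H_s+\kappa(1-\beta^{t-s})\,I. \tag{3}$$

The proof is in Appendix C.

**One comparison, two uses.** Both inequalities hold because $H_s$ dominates $H_t$ once its damping is raised from $\epsilon$ to $(1+\theta_{t-s})\epsilon$. Inequality (2) controls the cost of reusing a preconditioner, and (3) controls the cost of replacing it.

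### 5.2 Regret Staleness Error

**Lemma 5.4 (Potential Increment).** For any gradients and every $t\ge1$,
$$(1-\beta)\,g_t^\top H_t^{-1}g_t\le\Phi_t-\beta\Phi_{t-1}.$$

**Theorem 5.5 (Discounted Regret Bound).** Let Assumptions 5.1 and 5.2 hold, and let $T\ge2$ or $\delta\le1/2$. With probability at least $1-\delta$, simultaneously for all $W^\star$,
$$\mathrm{DReg}_T\le\frac{D^2}{2\eta}\bigl(M^q+\kappa\bigr)+\frac{\eta\,(1+q\theta_{\mathbf f})}{2(1-\beta)}\,\Phi_T. \tag{4}$$
On the same event, the two bounds of Nam and Ahn (2026) hold. For $p=2$,
$$\begin{aligned}\mathrm{DReg}_T\le{}&\frac{D^2}{2\eta}\Bigl\{\epsilon+\frac{\sqrt M}{\sqrt\epsilon}\rho^2+\frac M\beta\Bigr\}+\frac{\eta r(1-\beta^{\mathbf f})\rho^4}{(1-\beta)\epsilon^2}\\&+\frac{\eta rmn}{2(1-\beta)}\Bigl\{\log\Bigl(\epsilon+\frac{(1-\beta^T)r\rho^2}{mn}\Bigr)-\log\epsilon\Bigr\},\end{aligned} \tag{5}$$
and for $p=4$,
$$\mathrm{DReg}_T\le\frac{D^2}{2\eta}\Bigl\{\sqrt\epsilon+\frac{M^{1/4}}{2\epsilon^{3/4}}\rho^2+\frac{\sqrt M}\beta\Bigr\}+\frac{\eta r(1-\beta^{\mathbf f})\rho^4}{2(1-\beta)\epsilon^{3/2}}+\frac{\eta rmn\sqrt M}{1-\beta}. \tag{6}$$

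The proofs are in Appendices D and E.

**A smaller staleness error.** Let $d:=(m+n)/2$. For $p=2$, the proof gives
$$\Phi_T\le d\log\Bigl(1+\frac{r\rho^2}{d\epsilon}\Bigr).$$
Thus $d$ replaces the prefactor $rmn$ in (5). As $\epsilon\to0$, the part of (4) that depends on $\mathbf f$ is $O(\epsilon^{-1}\log(1/\epsilon))$, compared with order $\epsilon^{-2}$ in (5).

**The stated constants.** The middle term in the first braces of (5) and (6) is exactly $\kappa$. Step 2 of the original proof arrives at $2\beta^{\mathbf f-1}\kappa$ instead, which can be larger. Our argument gives the constant as stated.

## 6 Conclusion

The discounted regret bound for stale Shampoo follows from one order comparison, one concavity inequality and one telescoping sum. The argument also clarifies the role of damping. Staleness multiplies the gradient term by at most $1+q\theta_{\mathbf f}$, where $\theta_{\mathbf f}$ is the largest possible drift of the statistics divided by $\epsilon$.

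---

# Supplementary

## A Limitations and Future Works

Like the original theorem, ours concerns convex losses and fixed damping, and $D$ depends on the trajectory. It does not cover the time-varying damping of FOAM.

**The case $T=1$, $\delta>1/2$.** Here one can apply Theorem 5.5 with $\delta=1/2$, which replaces $\log(1/\delta)$ by $\log2$. Some such change is necessary for every choice of $K$, as the following example shows.

Take $m=n=25$, $W_1=0$, $W^\star=-I/5$ and $f_1(W)=25\,W_{ii}$, with $i$ uniformly random. The assumptions hold with $R=r=D=1$ and $\sigma=24$, and the regret is always $5$. Let $\eta=\epsilon=\mathbf f=1$ and $\beta=1/2$. As $\delta\to1$, we have $R+K\sigma\sqrt{\log(1/\delta)}\to1$, so the right side of (5) tends to
$$\tfrac12(5+\sqrt2)+1+625\log\bigl(1+\tfrac1{1250}\bigr)<4.71 .$$

## B Technical Lemma

The following facts are standard. We include their proofs for completeness.

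**Lemma B.1.** If $0\prec A\preceq B$ and $0\prec A'\preceq B'$, then $A^{1/p}\preceq B^{1/p}$, $\;B^{-1}\preceq A^{-1}$, and $A\otimes A'\preceq B\otimes B'$.

*Proof.* If $(B^{1/2}-A^{1/2})v=\lambda v$ with $v\ne0$, then
$$0\le v^\top(B-A)v=\lambda\,v^\top(A^{1/2}+B^{1/2})v,$$
so $\lambda\ge0$. This proves the first claim for $p=2$, and applying it twice gives $p=4$. The second claim follows by inverting $B^{-1/2}AB^{-1/2}\preceq I$. For the third, write $B\otimes B'-A\otimes A'=(B-A)\otimes B'+A\otimes(B'-A')$. ∎

## C Proof of Stale–Fresh Comparison (Lemma 5.3)

*Proof.* Write $\theta=\theta_{t-s}$. Unrolling the moving average gives
$$L_t=\beta^{t-s}L_s+(1-\beta)\sum_{k=s+1}^t\beta^{t-k}G_kG_k^\top\preceq L_s+\theta\epsilon I,$$
and likewise for $R_t$. The case $s=0$ gives $L_t\preceq\rho^2I$ and $R_t\preceq\rho^2I$, hence $H_t\preceq M^qI$. For general $s$, Lemma B.1 gives
$$H_t\preceq(L_s+\epsilon I+\theta\epsilon I)^{1/p}\otimes(R_s+\epsilon I+\theta\epsilon I)^{1/p}.$$

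The right side and $H_s$ are both diagonal in a product of eigenbases of $L_s$ and $R_s$. Fix a vector of this basis. Let $a\le b$ be the two corresponding eigenvalues of $L_s+\epsilon I$ and $R_s+\epsilon I$, sorted by size, so that $\epsilon\le a\le b\le M$. The eigenvalue of $H_s$ is $h=(ab)^{1/p}$, and that of the right side is
$$h\Bigl(1+\frac{\theta\epsilon}a\Bigr)^{1/p}\Bigl(1+\frac{\theta\epsilon}b\Bigr)^{1/p}\le h\Bigl(1+\frac{\theta\epsilon}a\Bigr)^{q}\le h+q\theta\,\frac{h\epsilon}a .$$
Since $\epsilon/a\le1$, we have $h\epsilon/a\le h$, which gives (2). We also have $h\epsilon/a\le h(\epsilon/a)^{1/p}\le(\epsilon M)^{1/p}$, which gives (3). ∎

## D Proof of Potential Increment (Lemma 5.4)

*Proof.* Work in orthonormal bases of $\mathbb R^m$ and $\mathbb R^n$ in which $L_t=\operatorname{diag}(\lambda_i)$ and $R_t=\operatorname{diag}(\mu_j)$. By the AM–GM inequality,
$$g_t^\top H_t^{-1}g_t=\sum_{i,j}(G_t)_{ij}^2\sqrt{\phi'(\lambda_i)\phi'(\mu_j)}\le\frac12\sum_i\phi'(\lambda_i)(G_tG_t^\top)_{ii}+\frac12\sum_j\phi'(\mu_j)(G_t^\top G_t)_{jj}.$$
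Let $\ell_i=(L_{t-1})_{ii}$, so that $(1-\beta)(G_tG_t^\top)_{ii}=\lambda_i-\beta\ell_i$. Since $\phi$ is concave and $\phi(0)=0$,
$$\phi'(\lambda_i)(\lambda_i-\beta\ell_i)\le\phi(\lambda_i)-\phi(\beta\ell_i)\le\phi(\lambda_i)-\beta\phi(\ell_i)\le\phi(\lambda_i)-\beta\bigl(\phi(L_{t-1})\bigr)_{ii}.$$
The last step is Jensen's inequality, as $\ell_i$ is a weighted average of the eigenvalues of $L_{t-1}$. Summed over $i$, the right side is $\operatorname{Tr}\phi(L_t)-\beta\operatorname{Tr}\phi(L_{t-1})$. The same argument applies to the sum over $j$. ∎

## E Proof of Discounted Regret Bound (Theorem 5.5)

*Proof.* **Step 1: Bounded gradients.** By Assumption 5.1 and a union bound,
$$\mathbb P\Bigl(\max_{t\le T}\|G_t\|_2>\rho\Bigr)\le 2T(\delta/T)^2\le\delta,$$
because $T\ge2\delta$. From now on, assume that $\|G_t\|_2\le\rho$ for all $t\le T$. The rest of the proof is deterministic.

**Step 2: One iteration.** Let $u_t=\operatorname{vec}(W_t-W^\star)$ and $E_t=u_{t+1}^\top\hat H_tu_{t+1}\ge0$. Expanding $E_t$ with $u_{t+1}=u_t-\eta\hat H_t^{-1}g_t$ gives
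$$2\eta\,g_t^\top u_t=\beta E_{t-1}-E_t+\underbrace{u_t^\top(\hat H_t-\beta\hat H_{t-1})u_t}_{(a)}+\eta^2\underbrace{g_t^\top\hat H_t^{-1}g_t}_{(b)}. \tag{7}$$

For $(a)$, write $\hat H_t-\beta\hat H_{t-1}=(1-\beta)\hat H_t+\beta(\hat H_t-\hat H_{t-1})$. Then $\hat H_t\preceq M^qI$ and (3) give
$$(a)\le D^2\bigl[(1-\beta)M^q+\kappa\beta(1-\beta^{s_t-s_{t-1}})\bigr].$$

For $(b)$, inverting (2) gives $\hat H_t^{-1}\preceq(1+q\theta_{\mathbf f})H_t^{-1}$, since $t-s_t\le\mathbf f$. By Lemma 5.4,
$$(b)\le\frac{1+q\theta_{\mathbf f}}{1-\beta}\,(\Phi_t-\beta\Phi_{t-1}).$$

**Step 3: Telescoping.** By (1), either $s_t=s_{t-1}$ or $s_t\ge t-1\ge s_{t-1}$. In both cases,
$$\beta^{T-t+1}(1-\beta^{s_t-s_{t-1}})\le\beta^{T-s_t}-\beta^{T-s_{t-1}},$$
and the right sides sum to at most $1$. Multiply (7) by $\beta^{T-t}$ and sum over $t$. Convexity, $E_T\ge0$ and $\Phi_0=0$ yield
$$2\eta\,\mathrm{DReg}_T\le\beta^TE_0+D^2\bigl[(1-\beta^T)M^q+\kappa\bigr]+\frac{\eta^2(1+q\theta_{\mathbf f})}{1-\beta}\,\Phi_T .$$
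Since $E_0\le D^2M^q$, this proves (4).

**Step 4: The explicit bounds.** The first term of (4) is at most the first term of (5) or (6), because $M^q\le M^q/\beta$. If $r=0$, then $\Phi_T=0$ and we are done, so let $r\ge1$. From $\|G_t\|_F^2\le r\rho^2$ we obtain
$$\tau:=\operatorname{Tr}L_T=\operatorname{Tr}R_T\le(1-\beta^T)r\rho^2 .$$

Split $(1+q\theta_{\mathbf f})\Phi_T$ into $q\theta_{\mathbf f}\Phi_T$ and $\Phi_T$. Since $\phi(x)\le\epsilon^{-q}x$,
$$q\theta_{\mathbf f}\Phi_T\le\frac{q\,r(1-\beta^{\mathbf f})\rho^4}{\epsilon^{1+q}} .$$
After multiplication by $\eta/(2(1-\beta))$, this is half of the second term of (5) or (6).

It remains to bound $\Phi_T$. Recall that $d=(m+n)/2\le mn$. For $p=2$, apply Jensen's inequality to the $m+n$ eigenvalues of $L_T$ and $R_T$, and use that $c\mapsto c\,\phi(\tau/c)$ is nondecreasing:
$$\Phi_T\le d\log\Bigl(1+\frac\tau{d\epsilon}\Bigr)\le mn\log\Bigl(1+\frac{(1-\beta^T)r\rho^2}{mn\,\epsilon}\Bigr).$$
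For $p=4$, we have $\Phi_T\le d\,\phi(\rho^2)\le2mn\sqrt M$. After multiplication by $\eta/(2(1-\beta))$, these bounds are $1/r$ times the third terms of (5) and (6), respectively. ∎
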